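# Frustration and well-posedness of multi-marginal Schrödinger systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask for which kernels the Schrödinger system with $N$ marginals has at most one solution, when no moment, tail or entropy condition is put on the marginals. We prove that this holds for every positive Borel kernel on $\mathbb R^N$ which is log-supermodular up to a constant factor.

For Gaussian kernels on a product of Euclidean spaces we give a complete answer. The system has exactly one solution for all marginals, weakly continuous in them, if and only if the interaction has no frustrated cycle. The same condition is necessary and sufficient for the product shape to characterize the entropy minimizers. It is also necessary and sufficient for the extended multipliers in the bidual of $L_1$ to remain multipliers when their singular parts are removed.

Every frustrated Gaussian kernel has a continuum of solutions for some absolutely continuous marginals with finite moments of all orders less than two. In particular, a quadratic attraction along the edges of a graph, between points of $\mathbb R^d$, is well posed for all marginals exactly when $d=1$ or the graph is a forest.

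*Keywords:* Schrödinger system, entropy minimization, singular multipliers, total positivity, lattice operations, frustration.

*Mathematics Subject Classification:* 49Q22, 52A41, 60E15, 46E30.

## 1. Introduction

Let $\Omega=\mathbb R^{d_1}\times\dots\times\mathbb R^{d_N}$ and let $K:\Omega\to(0,\infty)$ be a Borel function, called the kernel. We denote by $\mathcal S(K)$ the set of the probability measures of the form
$$P=K\cdot(\alpha_1\otimes\dots\otimes\alpha_N), \tag{1.1}$$
where the $\alpha_i$ are $\sigma$-finite measures. If $\mu_1,\dots,\mu_N$ are the marginals of $P$, then $\alpha_i=a_i\mu_i$ with $0<a_i<\infty$, and the functions $a_i$ satisfy the Schrödinger system
$$a_i(x_i)\int K(x)\prod_{j\ne i}a_j(x_j)\,\mu_j(dx_j)=1\quad\text{for $\mu_i$-a.e. }x_i,\qquad 1\le i\le N. \tag{1.2}$$
By a *solution* we always mean the measure $P$. The purpose of this paper is to find the kernels for which the marginals determine the solution, whatever these marginals are.

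**Motivation.** Léonard [Lé1] computed the biconjugate of a convex integral functional restricted to a vector space $V$. His goal, pursued in [Lé2], was to describe the minimizers of entropies under linear constraints without constraint qualification. The multipliers lie in a weak* closure $W$ of $V$, and each of them is a sum $\xi=\xi^{\rm ac}+\xi^{\rm s}$ of a function and a singular form.

For marginal constraints, $V$ consists of the sums of bounded functions of one coordinate. The resulting shape, for the relative entropy with respect to $R\in\mathcal S(K)$, is (1.1). This shape carries no record of a singular form. Two questions follow.

(1.3.a) Is a feasible measure which has the right shape necessarily the minimizer?

(1.3.b) Does $\xi\in W$ imply $\xi^{\rm ac}\in W$?

Both are easy when the functions of one coordinate are separately integrable. We assume no integrability of this kind, and we look for the answer in the structure of the kernel.

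**The results.** Suppose first that $\Omega=\mathbb R^N$, with the coordinatewise operations $\wedge$ and $\vee$. Consider the *lattice inequality*: for some $\Lambda\in[1,\infty)$,
$$K(x)K(y)\le\Lambda\,K(x\wedge y)\,K(x\vee y)\qquad\text{for all }x,y. \tag{1.4}$$
With $\Lambda=1$ this is multivariate total positivity of order two [KaR]. The inequality also holds when $K$ and $1/K$ are bounded. We prove that, under (1.4), the system (1.2) has at most one solution for arbitrary marginals (Theorem 3.4).

Next consider, in any dimensions, the Gaussian kernels
$$K_J(x)=\exp\sum_{i<j}\langle x_i,J_{ij}x_j\rangle,\qquad J_{ji}=J_{ij}^{\mathsf T}. \tag{1.5}$$
Factors which depend on one coordinate do not change $\mathcal S(K)$, so (1.5) covers the exponentials of all quadratic polynomials. We call $J$ *frustrated* if there are $n\ge3$ distinct indices $i_1,\dots,i_n$ and vectors $e_k\in\mathbb R^{d_{i_k}}$ such that
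$$\prod_{k=1}^n\langle e_k,J_{i_ki_{k+1}}e_{k+1}\rangle<0,\qquad\text{where } i_{n+1}=i_1,\ e_{n+1}=e_1. \tag{1.6}$$

Our main result, Theorem 6.2, says that (1.2) is well posed for all marginals if and only if $J$ is not frustrated. This is also exactly the case in which (1.3.a), and (1.3.b) in the bidual of $L_1(R)$, have positive answers for every $R\in\mathcal S(K_J)$.

**Known results.** For two marginals, uniqueness needs no integrability. The theory goes back to Beurling [Beu] and Csiszár [Csi]; see also [RüT], [BLN], [FöG]. Ghosal, Nutz and Bernton [GNB] proved existence and weak stability for continuous costs and two arbitrary marginals. Theorem 6.2 identifies the Gaussian kernels for which their conclusion extends to more marginals.

For $N\ge3$, the published uniqueness and stability theorems known to us assume a bounded cost [CaL], [DiG], or integrability conditions linking the cost and the marginals [CCL], [EcN], [SeY].

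An obstruction has been noticed in other settings. The mean of a sum of two random variables, when it exists, depends only on their laws [Sim]. This fails for three variables, as was studied by Puccetti, Rigo, Wang and Wang [PRWW]. Petrache [Pet] constructed a cyclically monotone plan with three marginals which is not optimal, for a cost taking the value $+\infty$.

The examples in [PRWW] and [Pet] move a defect to infinity through a geometric sequence of scales. We use this idea in Section 5. The work there is to realize it for an arbitrary prescribed frustrated Gaussian kernel.

**Plan of the paper.** Section 2 collects standard facts and isolates two properties of a kernel, (U) and (D).

Section 3 proves them under (1.4). The main idea is to truncate a random vector by taking minima and maxima with independent copies of itself. The new marginals then depend only on the old ones, while (1.4) keeps the entropy cost small.

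Section 4 treats the Gaussian kernels without frustration, and Section 5 the frustrated ones. Section 6 contains the classification and its application to quadratic attractions.

## 2. Preliminaries on measures of product form

This section fixes the notation and recalls some known facts, with short proofs.

**Notation.** Given marginals $\mu_i$, we write $\mu=\mu_1\otimes\dots\otimes\mu_N$. Every solution is equivalent to $\mu$. The relative entropy is $H(P|R)=\int\log(dP/dR)\,dP$ if $P\ll R$, and $+\infty$ otherwise. We write $u\asymp v$ when $u/v$ lies between two positive constants.

A function is *additive* if it has the form $F(x)=\sum_i f_i(x_i)$ with finite Borel $f_i$. The space $V$ consists of the additive functions with bounded $f_i$. The truncation at level $M$ is $T_Ms=(s\wedge M)\vee(-M)$.

A *finite Young function* is an even convex function $\gamma:\mathbb R\to[0,\infty)$ with $\gamma(0)=0$ and $\gamma\not\equiv0$. Its conjugate is $\gamma^*$. The Orlicz space $L_\gamma(R)$ consists of the functions $F$ such that $\gamma(tF)\in L_1(R)$ for some $t>0$, and $L_{\gamma^*}(R)$ is defined in the same way. For a probability measure $R$, both spaces lie in $L_1(R)$ and are preserved by conditional expectations.

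We shall study the following properties of $K$.

**(U)** Two elements of $\mathcal S(K)$ with the same marginals are equal.

**(D)** For every $R\in\mathcal S(K)$, every finite Young function $\gamma$, every additive $F\in L_\gamma(R)$ and every $h\in L_{\gamma^*}(R)$ such that all the marginals of $hR$ vanish, we have $\int Fh\,dR=0$.

**The shape of the minimizer.**

(2.1) *Result* ([Csi], Theorems 2.1, 2.2 and 3.1). Let $R$ be a probability measure, and suppose that some coupling of $\mu_1,\dots,\mu_N$ has finite entropy with respect to $R$. Then $H(\cdot|R)$ has a unique minimizer $\hat P$ among the couplings. Every coupling $\Pi$ satisfies
$$H(\Pi|R)\ge H(\Pi|\hat P)+H(\hat P|R),$$
and $\log(d\hat P/dR)$ belongs to the closure of $V$ in $L_1(\hat P)$.

**Lemma 2.1.** *A finite $\mu$-a.e. limit of additive functions is $\mu$-a.e. equal to an additive function.*

*Proof.* Additive functions satisfy
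$$F(x)=\sum_iF(y_1,\dots,y_{i-1},x_i,y_{i+1},\dots,y_N)-(N-1)F(y).$$
This identity passes to the limit for $\mu\otimes\mu$-a.e. $(x,y)$. It remains to fix $y$ by Fubini's theorem. ∎

**Lemma 2.2.** *If $K$ is continuous and $R\in\mathcal S(K)$, then the minimizer in (2.1) belongs to $\mathcal S(K)$.*

*Proof.* Write $R=K\cdot\bigotimes\alpha_i$. The measure $\hat P$ is carried by $E=\prod_i\{d\mu_i/d\alpha_i>0\}$, and $\mathbf 1_ER$ is equivalent to $\mu$. Hence $\hat P\ll\mu$.

Let $\mathcal C$ be a cube with $\hat P(\mathcal C)>0$. Replace the restriction of $\hat P$ to $\mathcal C$ by the product measure with the same marginals. This gives a coupling $\Pi$. On $\mathcal C$, the measure $R$ is comparable to a product measure, and the replacement lowers the entropy with respect to that product. Thus $H(\Pi|R)<\infty$, and (2.1) gives $\Pi\ll\hat P$. Letting $\mathcal C$ increase to $\Omega$, we get $\mu\ll\hat P$.

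By (2.1) and Lemma 2.1, $\hat P=e^F\mathbf 1_ER$ with $F$ additive. ∎

The next statement follows the compactness approach of [Beu] and [GNB]. Spaces of probability measures carry the weak topology.

**Proposition 2.3.** *Let $K$ be continuous. The map which sends $P\in\mathcal S(K)$ to its marginals is onto the set of all $N$-tuples of probability measures. It is a homeomorphism if and only if (U) holds.*

*Proof.* A probability measure $P$ belongs to $\mathcal S(K)$ if and only if the Radon measure $\rho=K^{-1}P$ is a product. This means that $\rho(dx)\rho(dy)$ is invariant under each exchange $x_i\leftrightarrow y_i$. The latter condition can be tested on continuous functions with compact support, so $\mathcal S(K)$ is closed.

By tightness, the marginal map is continuous and proper on $\mathcal S(K)$. It is therefore a closed map. Its range contains all finitely supported marginals, by Lemma 2.2 with $R$ proportional to $K\mu$. These marginals are dense, and both assertions follow. ∎

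**Two marginals.** Here we use the classical truncation argument; compare [Sim].

**Lemma 2.4.** *If $N\le2$, every kernel satisfies (U) and (D).*

*Proof.* The case $N=1$ is trivial. Let $N=2$. If $Q=e^{f_1+f_2}P$ has the same marginals as $P$, then
$$\int(\arctan f_1+\arctan f_2)\,(e^{f_1+f_2}-1)\,dP=0.$$
The integrand is positive wherever $f_1+f_2\ne0$, and zero elsewhere. This gives (U).

For (D), we have $\int(T_Mf_1+T_Mf_2)h\,dR=0$ and $|T_Mf_1+T_Mf_2|\le|f_1+f_2|$. Dominated convergence concludes the proof. ∎

## 3. Kernels which satisfy the lattice inequality

In this section $\Omega=\mathbb R^N$ and $K$ is a positive Borel kernel which satisfies (1.4). We fix $P\in\mathcal S(K)$ with marginals $\mu_i$, and we put $L=2^N\Lambda$. The density $p=K\prod a_i$ of $P$ with respect to $\mu$ also satisfies (1.4).

**Minima and maxima of independent vectors.** We say that a random vector has *weight at most $\ell$* if its law is at most $L^{-1}e^\ell P$. A vector with law $P$ has weight at most $\log L$.

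**Lemma 3.1.**

(a) *If $X,Y$ are independent with law $P$, the law of $(X\wedge Y,X\vee Y)$ is at most $L\,P\otimes P$.*

(b) *If $X,Y$ are independent with weights at most $\ell$ and $\ell'$, then $X\wedge Y$ and $X\vee Y$ have weight at most $\ell+\ell'$.*

(c) *The maximum, or the minimum, of $m$ independent vectors of weight at most $\ell$ has weight at most $N(\ell+\log m)$.*

*Proof.* The image of $\mu_i\otimes\mu_i$ under $(s,t)\mapsto(s\wedge t,s\vee t)$ is at most $2\mu_i\otimes\mu_i$. Together with (1.4) for $p$, this gives (a).

Under the assumption of (b), the law of $(X,Y)$ is at most $L^{-2}e^{\ell+\ell'}P\otimes P$. So (b) follows from (a).

The maximum of $m$ vectors of $\mathbb R^N$ is the maximum of at most $N$ of them, and there are at most $m^N$ such nonempty subfamilies. Applying (b) to each subfamily and adding the bounds, we obtain (c). The minimum is treated in the same way. ∎

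Let $G_i$ be the quantile function of $\mu_i$. For $0<\varepsilon<1/2$, put
$$I_i(\varepsilon)=[G_i(\varepsilon),G_i(1-\varepsilon)],\qquad I(\varepsilon)=\prod_iI_i(\varepsilon).$$
For $s\in I_i(\varepsilon)$, both $\mu_i((-\infty,s])$ and $\mu_i([s,\infty))$ are at least $\varepsilon$.

**Lemma 3.2.** *The function $\log p$ is $\mu$-essentially bounded on $I(\varepsilon)$.*

*Proof.* Let $X,Y$ be independent with law $P$, and let $E\subset I_i(\varepsilon)$ be a Borel set. On the event $\{X_i\in E,\ X_j>M,\ Y_i\ge X_i\}$ we have $(X\wedge Y)_i\in E$ and $(X\vee Y)_j>M$. By Lemma 3.1(a),
$$\varepsilon\,P(x_i\in E,\ x_j>M)\le L\,\mu_i(E)\,\mu_j((M,\infty)).$$
There is a symmetric bound for $x_j<-M$. Hence, for $M$ large, the cube $\mathcal C=[-M,M]^N$ contains $I(\varepsilon)$ and
$$\tfrac12\le P(\mathcal C\mid x_i)\le1\quad\text{for $\mu_i$-a.e. }x_i\in I_i(\varepsilon),\qquad 1\le i\le N. \tag{3.1}$$

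Write a point of $\mathcal C$ as $(s,y)$ with $y\in\mathbb R^{N-1}$. Let $s^\pm=\pm M$ and $y^\pm=\pm(M,\dots,M)$. By (1.4),
$$\begin{aligned}
K(s,y^-)K(s^-,y)&\le\Lambda K(s^-,y^-)K(s,y),\\
K(s,y)K(s^-,y^+)&\le\Lambda K(s^-,y)K(s,y^+),\\
K(s,y^+)K(s^+,y^-)&\le\Lambda K(s,y^-)K(s^+,y^+).
\end{aligned}$$
Therefore $K(s,y)\asymp K(s,y^-)K(s^-,y)$ on $\mathcal C$. The kernel $K(s^-,\cdot)$ also satisfies (1.4). By induction on $N$, there are positive Borel functions $g_i$ such that $p\asymp\prod g_i(x_i)$ on $\mathcal C$.

Since $0<P(\mathcal C)\le1$, the integrals $\int_{[-M,M]}g_i\,d\mu_i$ are positive and finite. Integrating over all coordinates but one gives $P(\mathcal C\mid x_i)\asymp g_i(x_i)$. By (3.1), $g_i\asymp1$ almost everywhere on $I_i(\varepsilon)$. ∎

**A truncation which respects the marginals.** Conditioning on a cube does not preserve the equality of the marginals of two measures. Projecting on a fixed cube preserves it, but in general costs infinite entropy. The next proposition avoids both defects. Its building blocks are the maximum-of-minima formulas whose sharp thresholds are familiar from Boolean function theory [Val], [BeL].

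**Proposition 3.3.** *For $0<\varepsilon<1/(20N)$ there is a probability measure $P_\varepsilon$, carried by $I(\varepsilon)$, whose $i$-th marginal depends only on $\mu_i$ and $\varepsilon$, and such that*
$$H(P_\varepsilon|P)\le C\,\varepsilon\log^2(1/\varepsilon),$$
*where $C$ depends only on $N$ and $\Lambda$.*

*Proof.* For $k\ge0$, put
$$s_k=\varepsilon\Big(1+\frac1{k+1}\Big),\qquad\delta_k=2^{-k}\varepsilon.$$
For $k\ge1$, put
$$w_k=\big\lceil3(k+1)^2\log(1/\delta_k)\big\rceil,\qquad m_k=\big\lceil\delta_k^{-1}s_{k-1}^{-w_k}\big\rceil.$$
Since $s_k/s_{k-1}=1-(k+1)^{-2}$, we have $(s_k/s_{k-1})^{w_k}\le\delta_k^3$. Hence
$$m_ks_{k-1}^{w_k}\ge1/\delta_k,\qquad m_ks_k^{w_k}\le2\delta_k^2\le\delta_k. \tag{3.2}$$

From independent, identically distributed inputs $X^0$, $Y^{k,l,r}$, $\tilde Y^{k,l,r}$, define
$$A^k=\bigvee_{l\le m_k}\ \bigwedge_{r\le w_k}Y^{k,l,r},\qquad B^k=\bigwedge_{l\le m_k}\ \bigvee_{r\le w_k}\tilde Y^{k,l,r},\qquad X^k=(X^{k-1}\wedge A^k)\vee B^k. \tag{3.3}$$

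*Uniform inputs.* Suppose first that the inputs are real and uniform on $(0,1)$. By (3.2),
$$\mathbb P(A^k>1-s_k)\le\delta_k,\qquad\mathbb P(A^k<1-s_{k-1})\le e^{-1/\delta_k}\le\delta_k,$$
and symmetrically for $B^k$. Outside an event of probability at most $4\delta_k$, we therefore have
$$s_k\le B^k\le s_{k-1}\le1-s_{k-1}\le A^k\le1-s_k. \tag{3.4}$$

When (3.4) holds, $X^k\in[s_k,1-s_k]$. If moreover $X^{k-1}\in[s_{k-1},1-s_{k-1}]$, then $X^k=X^{k-1}$. Also $\mathbb P(X^0\notin[s_0,1-s_0])=4\delta_0$. It follows that
$$\mathbb P(X^k\ne X^{k-1})\le4\delta_{k-1}+4\delta_k=12\delta_k.$$
By the Borel–Cantelli lemma, the sequence is almost surely eventually constant, with a limit in $[\varepsilon,1-\varepsilon]$.

*Inputs with law $P$.* Finite minima and maxima commute with the nondecreasing function $G_i$. Thus the sequence $(X^k_i)_k$ has the law of the image of the preceding real sequence under $G_i$. Consequently
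$$\mathbb P(X^k\ne X^{k-1})\le12N\delta_k,$$
and $X^k$ is eventually equal to a vector $X^\infty\in I(\varepsilon)$. The law of $X^\infty_i$ depends only on $\mu_i$ and $\varepsilon$. Let $P_\varepsilon$ be the law of $X^\infty$.

*The entropy.* Put $\lambda=\log(1/\varepsilon)$. We have $w_k\le Ck^3\lambda$ and $\log m_k\le Ck^3\lambda^2$. By Lemma 3.1, $A^k$ and $B^k$ have weight at most $N(w_k\log L+\log m_k)$. Each input is used only once in (3.3), so Lemma 3.1(b) shows that $X^k$ has weight at most $Ck^4\lambda^2$ for $k\ge1$.

Let $\tau$ be the last $k$ with $X^k\ne X^{k-1}$, or $0$ if there is none. Put $\pi_k=\mathbb P(\tau=k)$, so that $\pi_k\le12N\delta_k<1/e$ for $k\ge1$. On $\{\tau=k\}$ we have $X^\infty=X^k$. When $\pi_k>0$, the conditional law of $X^\infty$ given this event is thus at most $\pi_0^{-1}P$ if $k=0$, and at most $\pi_k^{-1}e^{Ck^4\lambda^2}P$ if $k\ge1$. By convexity,
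$$H(P_\varepsilon|P)\le\pi_0\log\frac1{\pi_0}+\sum_{k\ge1}\pi_k\Big(Ck^4\lambda^2+\log\frac1{\pi_k}\Big).$$
The first term is at most $1-\pi_0$, and $t\log(1/t)$ increases on $(0,1/e)$. The right-hand side is therefore at most $C'\varepsilon\lambda^2$. ∎

**Theorem 3.4.** *Every positive Borel kernel on $\mathbb R^N$ which satisfies (1.4) has properties (U) and (D).*

*Proof of (U).* Let $P,Q\in\mathcal S(K)$ have the same marginals. Then $F=\log(dQ/dP)=\sum f_i$ is additive. By Lemma 3.2, $F$ is essentially bounded on $I(\varepsilon)$. By Fubini's theorem, each $f_i$ is essentially bounded on $I_i(\varepsilon)$.

The measures $P_\varepsilon$ and $Q_\varepsilon$ of Proposition 3.3 are carried by $I(\varepsilon)$, are absolutely continuous with respect to $\mu$, and have the same marginals. Hence $\int F\,dP_\varepsilon=\int F\,dQ_\varepsilon$, and
$$\begin{aligned}H(P_\varepsilon|Q)+H(Q_\varepsilon|P)&=H(P_\varepsilon|P)-\int F\,dP_\varepsilon+H(Q_\varepsilon|Q)+\int F\,dQ_\varepsilon\\&\le2C\varepsilon\log^2(1/\varepsilon).\end{aligned}$$
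By Pinsker's inequality, $P_\varepsilon$ converges in total variation both to $P$ and to $Q$. So $P=Q$.

*Proof of (D).* Let $R,\gamma,F,h$ be as in (D), and use the preceding notation with $P=R$. After scaling, we may assume that $\gamma(F)$ and $\gamma^*(h)$ are integrable. By Lemma 3.2 and Fubini's theorem,
$$f_i\mathbf 1_{I_i(\varepsilon)}\in L_\gamma(\mu_i)\qquad\text{for every }\varepsilon. \tag{3.5}$$

Let $a$ and $b$ be the upper and lower corners of $I(\varepsilon)$. Take independent vectors $X,A,B$ with laws $R$, $R(\cdot\mid x\ge a)$ and $R(\cdot\mid x\le b)$. If $X'$ is an independent copy of $X$, Lemma 3.1(a) gives
$$\mathbb P(X\wedge A\in E)\le\frac{\mathbb P(X\wedge X'\in E,\ X\vee X'\ge a)}{R(x\ge a)}\le L\,R(E).$$
By the symmetric estimate, the law of $Y=(X\wedge A)\vee B$ is at most $L^2R$. Moreover $\mathbb P(Y\ne X)\le2N\varepsilon$.

Almost surely, $A$ and $B$ belong to $I(\varepsilon')$ for some $\varepsilon'>0$. Given $(A,B)$, the variable $f_i(Y_i)$ is therefore a function of $X_i$ which belongs to $L_\gamma(\mu_i)$, by (3.5). Since $\mathbb E[h(X)\mid X_i]=0$, we obtain $\mathbb E[F(Y)h(X)\mid A,B]=0$.

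By Young's inequality, $F(Y)h(X)$ is integrable and
$$\Big|\int Fh\,dR\Big|\le\mathbb E\Big[\big(\gamma(F(X))+\gamma(F(Y))+2\gamma^*(h(X))\big)\mathbf 1_{\{Y\ne X\}}\Big].$$
The bound $L^2R$ does not depend on $\varepsilon$, so the three terms are uniformly integrable. The right-hand side tends to zero with $\varepsilon$. ∎

## 4. Gaussian kernels without frustration

The *graph of $J$* has vertices $1,\dots,N$ and an edge $ij$ whenever $J_{ij}\ne0$. We first describe $J$ when this graph is 2-connected, and then glue along cut vertices. The choice of signs in the next proof is Harary's argument for balanced graphs [Har].

**Lemma 4.1.** *Suppose that $N\ge3$, that $J$ is not frustrated and that its graph is 2-connected. Then there are unit vectors $e_i$ and numbers $w_{ij}\ge0$ such that $J_{ij}=w_{ij}e_ie_j^{\mathsf T}$.*

*Proof.* Let $j$ and $l$ be distinct neighbours of $i$. The edges $ji$ and $il$ lie on a cycle. For a dense set of vectors $v_k$ placed at the vertices of this cycle other than $i$, the factors of (1.6) which do not involve $i$ are nonzero. The quadratic form
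$$v\mapsto\langle v,J_{ij}v_j\rangle\langle v,J_{il}v_l\rangle$$
then does not change sign. Hence $J_{ij}v_j$ and $J_{il}v_l$ are linearly dependent. By continuity, this holds for all $v_j,v_l$.

Thus the nonzero matrices $J_{ij}$, with $i$ fixed, have the same one-dimensional range $\mathbb Re_i$. By symmetry, $J_{ij}=w_{ij}e_ie_j^{\mathsf T}$.

Change the signs of the $e_i$ so that the weights on a spanning tree are positive. Every other edge closes a cycle with this tree. Its weight is positive because $J$ is not frustrated. ∎

**Proposition 4.2.** *If $J$ is not frustrated, then $K_J$ has properties (U) and (D).*

*Proof.* We argue by induction on $N$, starting from Lemma 2.4. Let $N\ge3$.

*The graph is 2-connected.* By Lemma 4.1, $K_J(x)=K_0(y)$, where $y_i=\langle e_i,x_i\rangle$ and $K_0(y)=\exp\sum_{i<j}w_{ij}y_iy_j$. The kernel $K_0$ satisfies (1.4) with $\Lambda=1$.

By (1.2), each $a_i$ is almost everywhere a function of $y_i$. Hence, under any element of $\mathcal S(K_J)$, the law of $y$ belongs to $\mathcal S(K_0)$. Given $y$, the $x_i$ are independent with laws $\mu_i(\cdot\mid y_i)$. So (U) follows from Theorem 3.4.

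Let $R,\gamma,F,h$ be as in (D). Independent variables with an integrable sum are integrable, so $g_i(y_i)=\int f_i\,d\mu_i(\cdot\mid y_i)$ is defined almost everywhere. The functions
$$\sum_ig_i=\mathbb E_R[F\mid y],\qquad f_i-g_i=\mathbb E_R[F\mid y,x_i]-\mathbb E_R[F\mid y]$$
belong to $L_\gamma(R)$. Each $f_i-g_i$ depends only on $x_i$, so its integral against $hR$ is zero. The same is true of $\sum g_i$, by Theorem 3.4 applied with $\mathbb E_R[h\mid y]$. This proves (D).

*The graph is not 2-connected.* The vertex set is then the union of two proper subsets $S$ and $S'$, with at most one common element, such that every edge lies in $S$ or in $S'$. Let $\mathcal F$ be the $\sigma$-field generated by the common coordinate, or the trivial $\sigma$-field if there is none.

Under any element of $\mathcal S(K_J)$, the vectors $x_S$ and $x_{S'}$ are independent given $\mathcal F$. Integration over the coordinates outside $S$ only produces a factor depending on the common coordinate. The law of $x_S$ is therefore of the form (1.1) for the restriction of $J$ to $S$, which is not frustrated. The same holds for $S'$, and (U) follows by induction.

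For (D), write $F=F_S+F_{S'}$, where the two terms are additive functions of $x_S$ and of $x_{S'}$. They are conditionally integrable given $\mathcal F$, and
$$F'=F_S-\mathbb E_R[F_S\mid\mathcal F]=\mathbb E_R[F\mid x_S]-\mathbb E_R[F\mid\mathcal F].$$
Thus $F'$ and $F-F'$ belong to $L_\gamma(R)$ and are additive functions of $x_S$ and $x_{S'}$ respectively. Apply the induction hypothesis to them, with $\mathbb E_R[h\mid x_S]$ and $\mathbb E_R[h\mid x_{S'}]$. ∎

## 5. Frustrated Gaussian kernels

In this section $J$ is frustrated. We construct an additive function and a signed measure with zero marginals which do not annihilate each other, and which are both well controlled by an element of $\mathcal S(K_J)$. The letters $C$ and $\delta$ denote positive constants which may change from line to line.

**A plane of ground states.** Choose a cycle as in (1.6) with $n$ minimal, and relabel it $1,\dots,n$. Put $w_{kl}=\langle e_k,J_{kl}e_l\rangle$. A chord with $w_{kl}\ne0$ would split the cycle into two shorter ones, one of which has a negative product. So all chords have weight zero.

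After multiplying the $e_k$ by nonzero scalars, we may assume that
$$w_{12}=1,\qquad w_{1n}=-1,\qquad w_{k,k+1}>0\quad(2\le k<n).$$
For $z\in\mathbb R^n$, let $\hat z=(z_1e_1,\dots,z_ne_n,0,\dots,0)\in\Omega$. Expanding the squares, we find numbers $\lambda_k$ such that
$$c(z):=\frac12\sum_{k=2}^{n-1}w_{k,k+1}\Big(z_{k+1}-z_k+\frac{z_1}{w_{k,k+1}}\Big)^2=\sum_{k=1}^n\lambda_kz_k^2-\log K_J(\hat z). \tag{5.1}$$

Put $\theta_2=0$ and $\theta_{k+1}=\theta_k+1/w_{k,k+1}$. The nonnegative form $c$ vanishes exactly on the plane
$$Z=\{z\in\mathbb R^n:\ z_j=z_2-\theta_jz_1\ \text{ for }2\le j\le n\}.$$
On $Z$ we have $z_1=(z_2-z_3)/\theta_3$.

**A self-similar configuration.** Let $D$ be the operator which maps a measure on $\mathbb R$ to its image under $s\mapsto2s$. The alternating sums in the next proof are the usual switching components of tomography [Lor].

**Lemma 5.1.** *Let $\varepsilon_0>0$. There are sets $\Sigma_1,\dots,\Sigma_n\subset(0,\infty)$, each a finite union of sequences $\{2^my:m\in\mathbb Z\}$, and functions $f_k:\Sigma_k\to\mathbb R$ with $f_k(2y)=4f_k(y)$, for which the following holds. Put $\Sigma=\prod\Sigma_k$ and $\Sigma^+=\Sigma\cap[1,\infty)^n$.*

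(a) *The set $Z\cap\Sigma$ is a finite union of sequences $\{2^mz:m\in\mathbb Z\}$. On this set, $\sum f_k(z_k)=0$ and $0<z_1\le\varepsilon_0z_2$.*

(b) *We have $c(z)\ge\delta|z|^2$ on $\Sigma\setminus Z$.*

(c) *There are finitely supported signed measures $\eta$ on $\Sigma_1\cap[1,\infty)$ and $\sigma$ on $Z\cap\Sigma^+$, both of total mass zero, such that $\int f_1\,d\eta\ne0$, the first marginal of $\sigma$ is $\eta-\frac14D\eta$, and the other marginals of $\sigma$ vanish.*

*Proof.* Let $\mathbb F$ be the countable field $\mathbb Q(\theta_3,\dots,\theta_n)$. Choose $\omega>0$ outside $\mathbb F$, and define
$$\Gamma=\{p+q\omega:\ p,q\in\{1,\dots,2^{2n-3}\}\},\qquad\Sigma_1=\bigcup_{m\in\mathbb Z}2^m\Gamma.$$
On $\mathbb Q+\mathbb Q\omega$, put $f_1(p+q\omega)=pq$.

*The measures.* Let
$$\eta=\prod_{0\le k\le2n-4,\ k\ne2}(D-2^k)\ \delta_{1+\omega},\qquad\zeta=\eta-\tfrac14D\eta.$$
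Both measures are carried by $\Gamma$. Applying $D$ multiplies the integral of a monomial of degree $k$ in $(p,q)$ by $2^k$. Hence $\eta$ has mass zero and $\int f_1\,d\eta\ne0$. Also, $\zeta$ annihilates all polynomials in $(p,q)$ of degree at most $2n-4$.

Let $g=(a,\tau)$ run through the finitely many progressions $a,a+\tau,\dots,a+(n-1)\tau$ contained in $\Gamma$, with step $\tau\in\{1,\omega\}$. Consider the differences of order $n-1$,
$$\Delta_g=\sum_{S\subset\{2,\dots,n\}}(-1)^{|S|}\delta_{a+|S|\tau}.$$
A function on $\Gamma$ annihilated by all the $\Delta_g$ is a polynomial of degree at most $n-2$ in each of $p$ and $q$. It is thus annihilated by $\zeta$. By finite-dimensional duality, $\zeta=\sum_gr_g\Delta_g$ for some real numbers $r_g$.

Choose large positive numbers $s_g$ such that $1$, $\omega$ and the $s_g$ are linearly independent over $\mathbb F$. Define points $z^{g,S}\in Z$ by
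$$z_1^{g,S}=a+|S|\tau,\qquad z_j^{g,S}=s_g-\theta_ja+\tau\sum_{l\in S}(\theta_l-\theta_j)\quad(2\le j\le n). \tag{5.2}$$
Since the $s_g$ are large, all these coordinates are at least $1$. For $j\ge2$, let $\Sigma_j$ be the set of all the numbers $2^mz_j^{g,S}$, $m\in\mathbb Z$. Put
$$\sigma=\sum_gr_g\sum_S(-1)^{|S|}\delta_{z^{g,S}}.$$
Its first marginal is $\zeta$. For $j\ge2$, the coordinate $z_j^{g,S}$ does not depend on whether $j\in S$, so the $j$-th marginal vanishes. This proves (c).

*The functions.* For $j\ge2$, the point $2^mz_j^{g,S}$ is congruent to $2^ms_g$ modulo $\mathbb F+\mathbb F\omega$. Its class is nonzero and determines $(m,g)$.

On $a+\tau\mathbb Q$, one of $p,q$ is constant. So $f_1(u)=\phi_gu+\psi_g$ on this set, for some real numbers $\phi_g,\psi_g$. We may therefore define
$$f_2(2^mz_2^{g,S})=-4^m\Big(\frac{\phi_g}{\theta_3}z_2^{g,S}+\psi_g\Big),\qquad f_3(2^mz_3^{g,S})=4^m\frac{\phi_g}{\theta_3}z_3^{g,S},$$
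and $f_j=0$ for $j\ge4$.

*The points of the plane.* Let $\overline\Sigma=\prod(\Sigma_k\cup\{0\})$, and let $z\in Z\cap\overline\Sigma$ be nonzero. Since $z_1\in\mathbb Q+\mathbb Q\omega$, the coordinates $z_2,\dots,z_n$ are congruent modulo $\mathbb F+\mathbb F\omega$. If one of them were zero, all would be zero, and so would $z_1$. Hence they all correspond to the same pair $(m,g)$.

By scaling we may suppose that $m=0$. Then (5.2) gives
$$z_1=(z_2-z_3)/\theta_3\in(a+\tau\mathbb F)\cap(\mathbb Q+\mathbb Q\omega)=a+\tau\mathbb Q.$$
This set does not contain $0$. Thus $z\in\Sigma$, and
$$\sum_kf_k(z_k)=\phi_gz_1+\psi_g-\phi_g(z_2-z_3)/\theta_3-\psi_g=0.$$
Furthermore, $z_1$ and $z_2-s_g$ are bounded independently of the choice of the $s_g$. So $z_1\le\varepsilon_0z_2$ when the $s_g$ are large enough.

Finally, the set $T=\overline\Sigma\cap\{1\le|z|\le2\}$ is compact. The points of $T\cap Z$ have no zero coordinate, so they are isolated in $T$. Hence $T\cap Z$ is finite and $T\setminus Z$ is compact. The form $c$ has a positive lower bound on the latter set. Scaling gives (a) and (b). ∎

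**The reference measure.** We now spread each point over a small ball and add the coordinates which are outside the cycle.

**Proposition 5.2.** *There are a measure $R\in\mathcal S(K_J)$, absolutely continuous with respect to Lebesgue measure, an additive function $F=\sum f_i$, and a function $h\in L_\infty(R)$ such that:*

(a) *$R(|x|>t)=O(t^{-2})$ as $t\to\infty$, and $|f_i(x_i)|\le C(1+|x_i|^2)$;*

(b) *$\int e^{t_0|F|}\,dR<\infty$ for some $t_0>0$;*

(c) *all the marginals of $hR$ vanish, and $\int Fh\,dR\ne0$.*

*Proof.* For $l>n$, put $b_l(z)=\sum_{k\le n}z_kJ_{lk}e_k$. Call $l$ *active* if $b_l$ does not vanish identically on $Z$. For each active $l$, choose $u_l$ such that $\langle u_l,b_l(\cdot)\rangle$ is a nonzero linear form on $Z$.

If $\varepsilon_0$ is small, none of these forms vanishes on the sector $\{z\in Z:0<z_1\le\varepsilon_0z_2\}$. After changing the signs of the $u_l$, they are all negative there. Apply Lemma 5.1 with this $\varepsilon_0$. Since $Z\cap\Sigma$ lies on finitely many rays, there is an open cone around $u_l$ on which
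$$\langle x_l,b_l(z)\rangle\le-\delta|x_l||z|\qquad\text{for all }z\in Z\cap\Sigma. \tag{5.3}$$

Let $U_l$ be the intersection of this cone with the unit ball. For an inactive $l>n$, let $U_l$ be the unit ball. Let $\kappa$ be the sum of the $d_l$ over the active indices. For $m\ge0$, let $\upsilon_m$ be the uniform probability measure on
$$\prod_{l\text{ active}}2^{-m}U_l\ \times\prod_{l\text{ inactive}}U_l.$$
Then $\upsilon_0\ge2^{-m\kappa}\upsilon_m$. If $N=n$, these factors are absent and $\kappa=0$.

For $k\le n$ and $y\in\Sigma_k\cap[1,\infty)$, let $\beta_{k,y}$ be the uniform probability measure on the ball of centre $ye_k$ and radius $\rho/y$. We take $\rho$ so small that, for each $k$, these balls are disjoint. Put $\beta_z=\bigotimes_k\beta_{k,z_k}$.

We transfer $f_k$ to $\mathbb R^{d_k}$ by giving it the value $f_k(y)$ on the ball around $ye_k$, and the value zero elsewhere. We put $f_l=0$ for $l>n$. The bound on the $f_i$ in (a) follows from homogeneity.

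Consider the quadratic form
$$\tilde c(x)=\sum_{k\le n}\lambda_k|x_k|^2/|e_k|^2-\log K_J(x).$$
By (5.1), $\tilde c(\hat z)=c(z)$. For $z\in\Sigma^+$ and $x$ in the support of $\beta_z\otimes\upsilon_0$, expansion around $\hat z$ gives
$$\tilde c(x)=c(z)-\sum_{l>n}\langle x_l,b_l(z)\rangle+O\Big(\frac{|z|}{\min_kz_k}\Big). \tag{5.4}$$
The error term is always $O(|z|)$. It is bounded when $z\in Z$, by Lemma 5.1(a).

Let $R$ be proportional to
$$e^{-\tilde c}\sum_{z\in\Sigma^+}(z_1\cdots z_n)^{(\kappa-2)/n}\,\beta_z\otimes\upsilon_0. \tag{5.5}$$
By (5.3), (5.4) and Lemma 5.1(b), the mass of the term with index $z$ is at most
$$C|z|^{\kappa-2}|z|^{-\kappa}=C|z|^{-2}\quad\text{if }z\in Z,\qquad Ce^{-\delta|z|^2}\quad\text{if }z\notin Z.$$

Each shell $\{2^m\le|z|<2^{m+1}\}$ contains a bounded number of points of $Z\cap\Sigma^+$, and $O((m+1)^n)$ points of $\Sigma^+$. So (5.5) has finite mass and (a) holds. The sum in (5.5) is a product measure, hence $R\in\mathcal S(K_J)$. The function $F$ vanishes on the terms with $z\in Z$, and $|F|\le C|z|^2$ on the others. This gives (b).

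Choose $y_j\in\Sigma_j\cap[1,\infty)$ for $2\le j\le n$, and put $\sigma'=\eta\otimes\delta_{y_2}\otimes\dots\otimes\delta_{y_n}$. Define
$$\nu=\sum_z\sigma'(\{z\})\,\beta_z\otimes\upsilon_0-\sum_{m\ge0}4^{-m}\sum_z\sigma(\{z\})\,\beta_{2^mz}\otimes\upsilon_m.$$
Its first marginal vanishes, because
$$\eta-\sum_{m\ge0}4^{-m}D^m\big(\eta-\tfrac14D\eta\big)=0.$$
Its other marginals vanish term by term, by Lemma 5.1(c). The function $F$ is zero on the support of each term of the second sum. Hence $\int F\,d\nu=\int f_1\,d\eta\ne0$.

For $z$ in the finite support of $\sigma$, (5.4) shows that $\tilde c$ is bounded on the support of $\beta_{2^mz}\otimes\upsilon_m$, uniformly in $m$. Therefore
$$R\ge\delta\,2^{m(\kappa-2)}2^{-m\kappa}\,\beta_{2^mz}\otimes\upsilon_m=\delta\,4^{-m}\beta_{2^mz}\otimes\upsilon_m.$$
Each point of $\Sigma^+$ occurs a bounded number of times as such a $2^mz$. The first sum in $\nu$ has finitely many terms, each dominated by a multiple of $R$. Thus $|\nu|\le CR$, and $h=d\nu/dR$ satisfies (c). ∎

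## 6. The classification of Gaussian kernels

For a probability measure $R$, let $W(R)$ be the $\sigma(L_\infty(R)',L_\infty(R))$-closure of $V$ in $L_\infty(R)'$. This is the set $W_\Psi$ of [Lé1] for $\gamma(s)=|s|$, its elements being restricted to $L_\infty(R)$.

By [YoH], every $\xi\in L_\infty(R)'$ is uniquely a sum $\xi^{\rm ac}+\xi^{\rm s}$. Here $\xi^{\rm ac}\in L_1(R)$, and there are sets $E_k$ with $R(E_k)\to1$ such that $\xi^{\rm s}$ vanishes on the functions supported by $E_k$.

We consider four statements about a kernel $K$.

**(S1)** For all marginals, the Schrödinger system has exactly one solution, and this solution is weakly continuous in the marginals.

**(S2)** For every $R\in\mathcal S(K)$, a probability measure $P$ with $H(P|R)<\infty$ minimizes $H(\cdot|R)$ among the measures with its marginals if and only if $dP/dR$ is a product of nonnegative Borel functions of one coordinate.

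**(S3)** Let $R\in\mathcal S(K)$, let $\gamma$ be a finite Young function, and let $F\in L_\gamma(R)$ be additive. If $q\in\partial\gamma(F)$ almost everywhere and $\int\gamma^*(q)\,dR<\infty$, then $q$ minimizes $\int\gamma^*(\cdot)\,dR$ among the signed densities with the same marginals.

**(S4)** For every $R\in\mathcal S(K)$ and every $\xi\in W(R)$, we have $\xi^{\rm ac}\in W(R)$.

In the terminology of Godefroy [God], (S4) says that the closure of $V$ is nicely placed in $L_1(R)$.

**Proposition 6.1.** *A continuous kernel with properties (U) and (D) satisfies (S1)–(S4). In particular, this is true of every positive continuous kernel on $\mathbb R^N$ which satisfies (1.4).*

*Proof.* Statement (S1) is Proposition 2.3. A measure $P\ll R$ has a product density with respect to $R$ exactly when $P\in\mathcal S(K)$. So (S2) follows from Lemma 2.2 and (U).

For (S3), let $q'$ be a competitor with $\int\gamma^*(q')\,dR<\infty$. Then $q'-q\in L_{\gamma^*}(R)$ and $\gamma^*(q')\ge\gamma^*(q)+F(q'-q)$. The last term has integral zero by (D).

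For (S4), let $\xi\in W(R)$ and take the sets $E_k$ associated with $\xi^{\rm s}$. The function $\mathbf 1_{E_k}\xi^{\rm ac}$ belongs to the weak closure of $\mathbf 1_{E_k}V$ in $L_1(R)$, hence to its norm closure. Thus $\xi^{\rm ac}$ is an almost everywhere limit of elements of $V$, and it is additive by Lemma 2.1. By (D) with $\gamma(s)=|s|$, every $h\in L_\infty(R)$ which annihilates $V$ also annihilates $\xi^{\rm ac}$. The Hahn–Banach theorem gives $\xi^{\rm ac}\in W(R)$.

The last assertion follows from Theorem 3.4. ∎

**Theorem 6.2.** *For a Gaussian kernel $K_J$, each of the statements (U), (S1), (S2), (S3) and (S4) holds if and only if $J$ is not frustrated.*

*If $J$ is frustrated, there are absolutely continuous marginals, with $\mu_i(|x_i|>t)=O(t^{-2})$, for which the Schrödinger system has a continuum of solutions.*

*Proof.* If $J$ is not frustrated, apply Propositions 4.2 and 6.1. Suppose that $J$ is frustrated. Take $R,F,h,t_0$ from Proposition 5.2, and let $\mu_i$ be the marginals of $R$.

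*Failure of (S2).* For $|t|\le t_0/2$, let $R_t\in\mathcal S(K_J)$ be proportional to $e^{tF}R$. The measure $R$ has finite entropy and a product density with respect to $R_t$. For small $|s|$, the measure $(1+sh)R$ is a coupling of the $\mu_i$, and
$$H((1+sh)R\,|\,R_t)-H(R|R_t)=-st\int Fh\,dR+O(s^2).$$
If $t\ne0$, this is negative for a suitable $s$. So $R$ is not the minimizer.

*A continuum of solutions.* Let $P_t$ minimize $H(\cdot|R_t)$ among the couplings of the $\mu_i$. By Lemma 2.2, each $P_t$ is a solution. We have $P_0=R$, and $P_t\ne R$ for $t\ne0$.

Both $H(P_t|R_t)\le H(R|R_t)$ and $\int e^{t_0|F|/2}\,dR_t$ are bounded in $t$. The entropy inequality
$$\frac{t_0}2\int|F|\,dP_t\le H(P_t|R_t)+\log\int e^{t_0|F|/2}\,dR_t$$
shows that $\int|F|\,dP_t$ is bounded. Adding two instances of the inequality in (2.1), we get
$$H(P_s|P_t)+H(P_t|P_s)\le(t-s)\int F\,d(P_t-P_s)\le C|t-s|.$$
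Hence $t\mapsto P_t$ is a nonconstant curve which is continuous in total variation. It takes a continuum of values, so (U) and (S1) fail.

*Failure of (S3).* Take $\gamma(s)=s^2/2$ and $q=F$. The density $F+sh$ has the same marginals as $F$. It has a smaller $L_2(R)$-norm for a suitable $s$, since $\int Fh\,dR\ne0$.

*Failure of (S4).* Put $F_M=\sum T_Mf_i\in V$ and $E_M=\{\max_i|f_i|\le M\}$. By Proposition 5.2(a), $R(E_M^c)=O(1/M)$. In the decomposition
$$F_M=F\mathbf 1_{E_M}+F_M\mathbf 1_{E_M^c},$$
the first term converges to $F$ in $L_1(R)$, and the second is bounded in $L_1(R)$.

A weak* cluster point of the second term vanishes on the functions supported by any fixed $E_M$, so it is singular. We obtain $\xi\in W(R)$ with $\xi^{\rm ac}=F$. But $h$ annihilates $V$, hence all of $W(R)$, and it does not annihilate $F$. Thus $\xi^{\rm ac}\notin W(R)$. ∎

*Remarks.*

1. The marginals in Theorem 6.2 have finite moments of every order less than two. They cannot all have finite second moments. Indeed, restricting the integral in (1.2) to a bounded set gives $\log a_i\le C(1+|x_i|)$. The negative part of $\log(dP/d\mu)$ is always $P$-integrable. With second moments, each $\log a_i$ is therefore integrable. Two solutions then satisfy $\int\log(dQ/dP)\,d(Q-P)=0$, and they are equal.

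2. Frustration also affects compactly supported data. The conditionings of $P_t$ on increasing cubes are the unique solutions for their own marginals, and they converge to $P_t$. Alternate between two values of $t$ with different $P_t$. This gives compactly supported marginals which converge in total variation, while their solutions do not converge weakly.

3. After formula (6.6) of [Lé1], it is stated that $\xi^{\rm ac}$ is a weak $L_1$-limit of elements of $V$ when $R$ is bounded and $\gamma(s)\to\infty$. The failure of (S4) shows that this statement needs a stronger hypothesis, which excludes $\gamma(s)=|s|$.

**Quadratic attractions.** We close with the kernels of Gaussian free fields. They include the finite-dimensional kernels of Brownian motion (a path) and of Brownian loops (a cycle), and the kernel of the entropically regularized multi-marginal barycentre problem (a complete graph).

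**Corollary 6.3.** *Let $G$ be a simple graph on $\{1,\dots,N\}$ with edge weights $w_{ij}>0$, and let*
$$K(x)=\exp\Big(-\sum_{ij\in G}w_{ij}|x_i-x_j|^2\Big),\qquad x\in(\mathbb R^d)^N.$$
*Each of (U) and (S1)–(S4) holds if and only if $d=1$ or $G$ is a forest.*

*Proof.* Here $J_{ij}=2w_{ij}\,\mathrm{Id}$ on the edges. If $d=1$ or $G$ has no cycle, no product in (1.6) is negative.

Suppose that $d\ge2$ and that $G$ has a cycle of length $n$. Place at its $k$-th vertex the unit vector of angle $k\pi/n$ in a fixed plane. The first $n-1$ scalar products of consecutive vectors equal $\cos(\pi/n)>0$, and the last equals $-\cos(\pi/n)$. So $J$ is frustrated. Theorem 6.2 applies in both cases. ∎
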